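# Variable Disaggregation on Random Regular Networks with Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Disaggregated formulations of network flow problems with piecewise linear costs often give nearly exact linear programming bounds on small random instances. We ask what happens on large ones. We consider random regular digraphs with random unit demands. All arcs have the same cost function, with no initial fixed cost, unit costs bounded away from zero, and discounts that begin at flows polynomially larger than the supply of a node. The function need not be concave.

We determine, to leading order, the bounds given by the basic, strong and extended models of Croxton, Gendron and Magnanti. The extended bound is asymptotically exact if and only if it gains nothing from the discounts. Otherwise, with one destination per commodity, only a vanishing fraction of the commodities follows a single path in any optimal solution of the relaxation.

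We also determine the integer optimum, to leading order, in two cases. With concave costs and no capacities, it is the cheaper of shortest-path routing and routing through one hub; the limiting integrality ratio is at most 2, and this constant is best possible. When the capacity is within a constant factor of the first breakpoint, discounts save nothing and the ratio can be arbitrarily large.

**Keywords:** multi-commodity network flows, piecewise linear costs, variable disaggregation, probabilistic analysis.

## 1 Introduction

Volume discounts in freight transportation and telecommunications lead to flow problems with non-convex costs. Let $G=(V,A)$ be a directed network, $K$ a set of commodities, and $x_a^k$ the flow of commodity $k$ on arc $a$. The piecewise linear cost network flow problem (PLCNF) asks for a flow that meets all demands and minimizes $\sum_a g(\sum_k x_a^k)$. Here $g$ is lower semi-continuous on $[0,u]$, with $u$ the arc capacity and $g(0)=0$. On segment $\sigma$, which runs from $b^{\sigma-1}$ to $b^\sigma$, it equals $f^\sigma+c^\sigma x$.

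Croxton, Gendron and Magnanti [10] compare three mixed-integer formulations. The *basic* model minimizes $\sum_{a,\sigma}(c^\sigma x_a^\sigma+f^\sigma y_a^\sigma)$ over nonnegative flows that meet the demands, subject to

$$\sum_k x_a^k=\sum_\sigma x_a^\sigma,\qquad b^{\sigma-1}y_a^\sigma\le x_a^\sigma\le b^\sigma y_a^\sigma,\qquad \sum_\sigma y_a^\sigma\le1,\qquad y_a^\sigma\in\{0,1\}.$$

With $M^k$ the supply of commodity $k$, the *strong* model adds $x_a^k\le M^k\sum_\sigma y_a^\sigma$. The *extended* model introduces variables $0\le x_a^{k\sigma}\le M^ky_a^\sigma$ that sum to $x_a^k$ over segments and to $x_a^\sigma$ over commodities. Let $Z^B\le Z^S\le Z^E$ be the values of the three linear programming (LP) relaxations, and let $Z^*$ be the integer optimum.

The basic relaxation replaces $g$ by its lower convex envelope [9]. The extended relaxation replaces $g(\sum_kx^k)$ by its lower convex envelope $\hat g$ on

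$$Q=\Big\{(x^k)_{k\in K}:\ 0\le x^k\le M^k,\ \sum_kx^k\le u\Big\}$$

[10, Theorem 5].

In [10], the fully disaggregated model has average gaps below 1% on random concave instances with ten origins and no initial fixed cost. The authors explain its frequent integrality by a tendency of each commodity to follow a single path. Those instances have at most 25 nodes. Does this behavior persist on large random networks, and how much is each level of disaggregation worth there?

**The instances.** Fix $d\ge2$. Each of $n$ nodes receives $d$ outgoing and $d$ incoming half-arcs, which are matched uniformly at random. Loops and parallel arcs are allowed. Each node is the origin of $q$ unit *shipments*, where $1\le q\le n$. Their destinations are uniform on $V$, independently of one another and of $G$.

Before destinations are drawn, the shipments of each origin are divided into commodities of $m$ shipments each, so $M^k=m$. We assume that $\log m/\log n\to\gamma\in[0,1]$. The choice $m=1$ gives the single origin-destination (single O-D) models of [10], and $m=q$ gives their multiple-destination models. Put

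$$N=nq,\qquad \Lambda=\log_dn.$$

We write $Z\simeq z$ when $Z/(N\Lambda)\to z$ in probability.

**The costs.** The function $g$ is the same on all arcs and may depend on $n$. The best rate available at flows up to $x$ is

$$\bar c(x)=\min\{g(z)/z:\ 0<z\le\min(x,u)\}.$$

Fix $p\ge1$, rates $c_0>c_1>\dots>c_p>0$, and exponents $0=\beta_0<\beta_1<\dots<\beta_p\le1$, and put $\beta_{p+1}=\infty$. Let $\kappa(r)=c_i$ for $\beta_i\le r<\beta_{i+1}$, and $\kappa(r)=c_0$ for $r<0$. Throughout the paper we assume:

- **(C1)** $g(x)=c_0x$ on $[0,b]$, where $q\log^2n\le b\le u\le N$.
- **(C2)** $\bar c(qn^r)\to\kappa(r)$ for every $r>0$ other than $\beta_1,\dots,\beta_p$.

One example is the concave function on $[0,N]$ with slopes $c_i$ and breakpoints $qn^{\beta_i}$, where $\beta_p<1$. The all-units discount with the same data is another. A third is $g(x)=u\,g_0(x/u)$ with $u=qn^{\beta_1}$. Here $g_0$ is any fixed cost function on $[0,1]$ with no initial fixed cost, initial rate $c_0$ and best rate $c_1\in(0,c_0)$.

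**The results.** Define

$$I(h)=\int_0^h\kappa(r)\,dr,\qquad F(h)=2I(h)+(1-h)\kappa(h),\qquad E_\gamma=\min_{\gamma\le h\le1}F(h)-I(\gamma).$$

The function $F$ increases between consecutive exponents $\beta_i$, so the minimum is attained at $\gamma$ or at some $\beta_i$. Under (C1) and (C2), we prove that

$$Z^B\simeq c_p,\qquad Z^S\simeq c_p,\qquad Z^E\simeq E_\gamma .$$

If, in addition, $g$ is concave and $u=N$, then $Z^*\simeq\min\{F(0),F(1)\}$. In that case the single O-D relaxation minimizes $F$ over the interval $[0,1]$, while the integer problem minimizes the same function over the two endpoints. If instead $u=O(b)$, then $Z^*\simeq F(0)$. For the remaining cost functions we only place $Z^*$ between these two values, which is enough to decide when the extended model is asymptotically exact.

Section 2 discusses earlier work. Sections 3 and 4 evaluate the LP bounds, and Section 5 treats the integer optimum. Section 6 examines the single-path property. Section 7 interprets the formulas, and Section 8 concludes.

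## 2 Prior Literature

Computational evidence for disaggregated models includes the work of Balakrishnan and Graves [5] on concave costs and of Balakrishnan, Magnanti and Wong [6] on fixed charges. Following [10], Frangioni and Gendron [11] relate the extended model to residual capacity inequalities, and Gendron and Gouveia [12] study reformulations for integer total flows.

Worst-case results use specially constructed networks. Andrews [4] proves hardness of buy-at-bulk network design with graphs that have few short cycles. Li and Laekhanukit [14] obtain a polynomial integrality gap for the flow relaxation of the directed Steiner tree problem. Gholami and Hajiaghayi [13] study the gap for nonuniform buy-at-bulk.

The closest precedent for our question is the probabilistic analysis of the $k$-median relaxation by Ahn, Cooper, Cornuéjols and Frieze [1]. Bollobás, Gamarnik, Riordan and Sudakov [7] find the asymptotic cost of a random Steiner tree, and Aldous [3] finds scaling laws for concave-cost networks in the plane. Nonlinear flow problems on sparse random networks have been studied by Aldous [2] and by Yeung, Saad and Wong [16], using nonrigorous methods from statistical physics. The latter paper includes concave costs on random regular graphs. We know of no earlier determination of the limiting LP bounds or integrality ratio for PLCNF on random networks.

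Several of our tools are borrowed. We use the mixing theorem of Bordenave, Caputo and Salez [8]. Spreading flow over random walks is in the spirit of Valiant and Brebner [15], and charging commodities for nearby arcs is familiar from dual ascent [6]. Lemma 5 adapts to non-concave costs the layering behind the envelope formula of Chan, Muriel and Simchi-Levi, as presented in [10, Section 5].

## 3 The Basic and Strong Models

Throughout, $\epsilon>0$ is fixed and smaller than one tenth of every difference $\beta_i-\beta_{i-1}$. We let $n\to\infty$ and then $\epsilon\to0$. Constants in $O(\epsilon)$ depend on neither $\epsilon$ nor $n$, and "w.h.p." means with probability tending to one.

We use the following Chernoff bound. If $Y$ is a sum of independent $[0,1]$-valued variables and $y\ge6\,\mathbb EY$, then $\Pr(Y\ge y)\le2^{-y}$.

### 3.1 Properties of the Network

Let $\rho(v,w)$ be the directed distance from $v$ to $w$, divided by $\Lambda$. Let $P$ be the transition matrix of the simple random walk on $G$. It is doubly stochastic.

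**(P1) Growth.** For each $v$ and $r$, at most $2n^r$ nodes $w$ satisfy $\rho(v,w)\le r$, and likewise for $\rho(w,v)$. By Markov's inequality, w.h.p. all but $o(N)$ shipments have their origin $s$ and destination $t$ at distance $\rho(s,t)\ge1-\epsilon$.

**(P2) Mixing.** For each fixed $\tau>1$,

$$\max_{j\ge\tau\Lambda}\ \max_v\ \sum_w\left|P^j(v,w)-1/n\right|\to0\quad\text{in probability}.$$

This is the regular case of [8, Theorem 1], together with the monotonicity in $j$ of the distance to equilibrium. It also holds for the transpose of $P$, since the reversed network has the same distribution.

**(P3) Sparsity.** For fixed $\delta,\eta>0$, w.h.p. every set of $j\le n^{1-\delta}$ nodes spans at most $(1+\eta)j$ arcs. Indeed, the expected number of violating sets of size $j$ is at most

$$(en/j)^j\,2^{dj}\,(j/n)^{(1+\eta)j}\le(e2^dn^{-\delta\eta})^j,$$

and these bounds sum to $o(1)$.

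### 3.2 The Spread Routing

Fix $\tau>1$, and put $T=\lceil\tau\Lambda\rceil$ and $T'=2\lceil2\Lambda\rceil$. A shipment from $s$ to $t$ is *regular* if $P^T(s,t)\ge1/(2n)$. The *spread routing* divides each regular shipment equally among all walks of length $T$ from $s$ to $t$. It does the same for irregular shipments with length $T'$. It then erases the cycles of each walk.

**Lemma 1** *W.h.p., the spread routing is well defined and only $o(N)$ shipments are irregular. The routing places at most $b/2$ units on each arc, and at most $(\tau+o(1))N\Lambda$ units on all arcs together.*

**Proof:** By (P2), each origin has only $o(n)$ irregular destinations, so Markov's inequality bounds the number of irregular shipments. Also by (P2), for all $s,t$, at least $n/2$ nodes $w$ have both $P^{T'/2}(s,w)\ge1/(2n)$ and $P^{T'/2}(w,t)\ge1/(2n)$. Hence $P^{T'}(s,t)\ge1/(8n)$. This shows that the routing exists and gives the bound on its total flow.

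Before erasure, a regular shipment places on arc $a=(v,w)$, at step $j$, the amount

$$\varphi_j(s,t,a)=\frac{P^{j-1}(s,v)\,P^{T-j}(w,t)}{d\,P^T(s,t)}\le n\,P^{j-1}(s,v)\,P^{T-j}(w,t).\tag{1}$$

Set $\varphi_j=0$ for irregular pairs. The average of $\varphi_j$ over $t$ is at most $P^{j-1}(s,v)$. Given $G$, regular shipments therefore place an expected flow of at most $qT$ on $a$. The same calculation gives $4qT'$ for irregular shipments.

After erasure, the shipments make independent contributions in $[0,1]$ to the flow on $a$. Since $b\ge q\log^2n$, the Chernoff bound and a union bound over the arcs complete the proof. ■

**Proposition 2** *We have $Z^B\simeq c_p$ and $Z^S\simeq c_p$. Moreover, w.h.p. $Z^*\le(c_0+o(1))N\Lambda$.*

**Proof:** By (C2), $\bar c(u)\to c_p$. The envelope of $g$ is at least $\bar c(u)x$, so (P1) gives $Z^B\ge(c_p-O(\epsilon))N\Lambda$.

Let $\xi$ attain $\bar c(u)$. For large $n$, $\xi>b$. Take the spread routing with $\tau=1+\epsilon$. On an arc with flow $x$, assign that flow to the segment attaining $g(\xi)$, with $y^\sigma=x/\xi$. This costs $\bar c(u)x$. As in [10, Corollary 3], raising $y^1$ until $\sum_\sigma y^\sigma=1$ satisfies the strong constraints at no cost. Thus $Z^S\le(c_p+O(\epsilon))N\Lambda$.

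The same routing is feasible for PLCNF and pays the rate $c_0$ on every arc. ■

## 4 The Extended Model

**Theorem 3** *Under (C1) and (C2), $Z^E\simeq E_\gamma$.*

Both halves of the proof lead to the integral

$$\Phi(h)=\int_0^{1+h-\gamma}\kappa\big(\min\{r,\ h,\ 1+h-r\}\big)\,dr,\qquad h\ge\gamma .$$

For $h\le1$, splitting the integral at $r=h$ and $r=1$ gives $\Phi(h)=F(h)-I(\gamma)$. For $h>1$, the intervals $[0,1]$ and $[h,1+h-\gamma]$ contribute at least $2I(1)-I(\gamma)=\Phi(1)$. Hence $E_\gamma=\min_{h\ge\gamma}\Phi(h)$.

### 4.1 The Lower Bound

If $\kappa(\log_n(x/q)+\epsilon)=c_i$, then $x<qn^{\beta_{i+1}-\epsilon}$. So (C2) gives, uniformly for $0<x\le u$,

$$g(x)\ge(1-o(1))\,\kappa\big(\log_n(x/q)+\epsilon\big)\,x.\tag{2}$$

**Lemma 4** *Give each commodity $k$ a level $\ell^k$. Suppose that for $i=1,\dots,p$, at most $2(q/m)n^{\beta_i-2\epsilon}$ commodities have level below $\beta_i-3\epsilon$. Then, uniformly on $Q$,*

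$$\hat g(x)\ge(1-o(1))\sum_k\kappa(\ell^k+3\epsilon)\,x^k.$$

**Proof:** Let $X=\sum_kx^k>0$ and $\kappa(\log_n(X/q)+\epsilon)=c_i$. If $i=0$, no coefficient in the sum exceeds $c_i$. If $i\ge1$, then $X\ge qn^{\beta_i-\epsilon}$, and the commodities with coefficient above $c_i$ carry at most $2qn^{\beta_i-2\epsilon}\le2n^{-\epsilon}X$ units.

In both cases the sum is at most $(c_i+o(1))X$, which by (2) is at most $(1+o(1))g(X)$. A linear function below $g(\sum_kx^k)$ on $Q$ is also below its convex envelope. ■

Let commodity $k$ have origin $s$, and let $\rho_k(w)$ be the minimum of $\rho(w,t)$ over its destinations $t$. On arc $a=(v,w)$, give it the level

$$\ell_a^k=\min\{\rho(s,v),\ \ \gamma+\rho_k(w),\ \ \gamma-1+\rho(s,v)+\rho_k(w)\}.\tag{3}$$

Thus a commodity pays a high price near its origin, near its destinations, and on short paths between them.

Fix $a$ and $r=\beta_i-3\epsilon$. By (P1), the first term of (3) is below $r$ for at most $2(q/m)n^r$ commodities. Also by (P1), only $O(\Lambda n^{1+r-\gamma})$ pairs $(s,t)$ can bring the second or third term below $r$. The expected number of shipments on these pairs is $O(\Lambda qn^{r-\gamma})=(q/m)n^{r+o(1)}$. The Chernoff bound shows that w.h.p., for all $a$ and all $i\ge1$,

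$$\left|\{k:\ell_a^k<\beta_i-3\epsilon\}\right|\le(q/m)\,n^{\beta_i-2\epsilon}.\tag{4}$$

Consider a path $R$ of $\tau\Lambda$ arcs from $s$ to a destination of $k$, with $\tau\ge1-\epsilon$. Put $h=\tau-1+\gamma$. For $r\in[(j-1)/\Lambda,j/\Lambda]$, the $j$-th arc of $R$ has level at most $\min\{r,\,1+h-r,\,h\}$. With $r'=r+3\epsilon$ and $h'=h+6\epsilon\ge\gamma$, we have

$$\min\{r,h,1+h-r\}+3\epsilon\le\min\{r',h',1+h'-r'\}.$$

Integrating over $r$ gives

$$\sum_{a\in R}\kappa(\ell_a^k+3\epsilon)\ge(\Phi(h')-6\epsilon c_0)\Lambda\ge(E_\gamma-6\epsilon c_0)\Lambda.\tag{5}$$

Decompose an optimal LP flow into paths and cycles. By (P1), inequality (5) applies to the paths of all but $o(N)$ shipments. Lemma 4 then yields $Z^E\ge(E_\gamma-O(\epsilon))N\Lambda$.

### 4.2 The Upper Bound

We first show that a commodity obtains the rate $c_i$ on an arc that carries a small enough fraction of its supply.

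**Lemma 5** *Let $x\in Q$ satisfy $X=\sum_kx^k\le b/2$, and put $\psi(y)=\sum_k\min\{x^k,my\}$. Then, uniformly in $x$,*

$$\hat g(x)\le(c_0+o(1))X-\sum_{i=1}^p(c_{i-1}-c_i)\,\psi(n^{-\beta_i-\epsilon})+c_0q.$$

**Proof:** For $i\ge1$, let $\xi_i$ attain $\bar c(qn^{\beta_i+\epsilon})=c_i+o(1)$. For large $n$, $b<\xi_i\le\min\{u,qn^{\beta_i+\epsilon}\}$.

Set $y_{p+1}=0$. For $i=p,\dots,1$, let $y_i$ be the largest $y\ge y_{i+1}$ such that

$$\psi(y)-\psi(y_{i+1})\ge\xi_i(y-y_{i+1}).$$

Since $\psi$ is continuous and bounded, $y_i$ exists and satisfies this condition with equality. Summing the equalities gives $by_1\le X$, so $y_1\le1/2$. Set $y_0=1$.

For $0\le i\le p$, define layer $i$ as the vector with coordinates $\min\{x^k,my_i\}-\min\{x^k,my_{i+1}\}$. The layers sum to $x$. A layer of positive thickness $y_i-y_{i+1}$ equals its thickness times a point of $Q$. That point has total flow $\xi_i$ if $i\ge1$, and at most $2X\le b$ if $i=0$. The thicknesses sum to one, so

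$$\hat g(x)\le\sum_{i=0}^p(c_i+o(1))\big(\psi(y_i)-\psi(y_{i+1})\big)=(c_0+o(1))X-\sum_{i=1}^p(c_{i-1}-c_i)\psi(y_i).$$

By the maximality of $y_i$, we have $\psi(y)\le\psi(y_i)+\xi_iy$ for all $y\ge0$. Taking $y=n^{-\beta_i-\epsilon}$ gives $\psi(y_i)\ge\psi(n^{-\beta_i-\epsilon})-q$. ■

Now fix $h\in[\gamma,1]$, put $h'=h+5\epsilon$, and take the spread routing with $\tau=1+h'-\gamma$. For $1\le j\le T$, define

$$h_j=\min\{r,\ h',\ 1+h'-r,\ 1\},\qquad r=j/\Lambda.$$

A triple $(k,a,j)$ is *thin* if, before erasure, the regular shipments of commodity $k$ place at most $mn^{-h_j+3\epsilon}$ units on arc $a$ at step $j$.

**Lemma 6** *W.h.p., regular shipments place $o(N\Lambda)$ units in total on triples that are not thin.*

**Proof:** We first claim that, uniformly in $v$ and $j\ge0$, the endpoint $w$ of a $j$-step random walk from $v$ satisfies

$$P^j(v,w)\le n^{-\min\{j/\Lambda,1\}+\epsilon}\tag{6}$$

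with probability $1-o(1)$. At most $n^{\min\{j/\Lambda,1\}-\epsilon}$ nodes violate (6). Let $j'=\max\{j,\lceil(1+\epsilon/2)\Lambda\rceil\}$. At most $dn^{1-\epsilon/2}$ nodes can be reached from the violating nodes in exactly $j'-j$ steps. By (P2), the walk is in that set at time $j'$ with probability $o(1)$, which proves the claim.

Condition on $G$. Fix a step $j$ and a shipment of commodity $k$ with origin $s$. The expected flow of this shipment at step $j$ on triples that are not thin is

$$\sum_{t,a}\tfrac1n\,\varphi_j(s,t,a)\Pr\big((k,a,j)\text{ is not thin}\mid t\big).$$

Regular pairs satisfy $1/n\le2P^T(s,t)$. The sum is therefore at most twice the probability that $(k,a,j)$ is not thin in the following experiment. Let $a=(v,w)$ and $t$ be the $j$-th arc and the endpoint of a $T$-step random walk from $s$, and draw the other destinations of $k$ independently and uniformly.

Apply (6) to the part of the walk before $a$ and to the part after $a$. By (1), with probability $1-o(1)$ the shipment's own contribution to the triple is at most

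$$d\,n^{1-\min\{r,1\}-\min\{\tau-r,1\}+2\epsilon}=d\,n^{-\min\{r,\,\tau-r,\,\tau-1,\,1\}+2\epsilon}\le d\,n^{\gamma-h_j+2\epsilon}.$$

On the same event, the other shipments of $k$ contribute an expected amount of at most $mP^{j-1}(s,v)\le dmn^{-h_j+\epsilon}$. Since $m=n^{\gamma+o(1)}$, Markov's inequality shows that the triple is thin with probability $1-o(1)$.

Sum over shipments and steps, and apply Markov's inequality once more. ■

By Lemma 1, Lemma 5 applies on every arc. Fix $k$, $a$ and $i\ge1$. The thin triples $(k,a,j)$ with $h_j\ge\beta_i+5\epsilon$ together carry at most $Tmn^{-\beta_i-2\epsilon}\le mn^{-\beta_i-\epsilon}$ units. The part of this flow that survives erasure is thus counted in full in $\psi(n^{-\beta_i-\epsilon})$.

Consequently, up to $o(1)$ per unit, thin flow at step $j$ pays at most $\kappa(h_j-5\epsilon)$, and all other flow pays at most $c_0$. The terms $c_0q$ sum to $O(N)$. Lemmas 1 and 6 give

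$$\frac{Z^E}{N\Lambda}\le\int_0^\tau\kappa\big(\min\{r-5\epsilon,\ h,\ 1+h-r,\ 1-5\epsilon\}\big)\,dr+o(1).$$

This integrand equals that of $\Phi(h)$ unless $r$ is within $5\epsilon$ of $1$ or of some $\beta_i$. The right side is therefore at most $\Phi(h)+O(\epsilon)$. Minimizing over $h$ completes the proof of Theorem 3. ■

## 5 The Integer Optimum

**Theorem 7** *Assume (C1) and (C2).*

*(a) W.h.p., $\min\{F(0),F(1)\}-o(1)\le Z^*/(N\Lambda)\le F(0)+o(1)$.*

*(b) If $u=N$ and $g(x)/x$ is nonincreasing, as it is for concave $g$, then $Z^*\simeq\min\{F(0),F(1)\}$.*

*(c) If $u=O(b)$, then $Z^*\simeq F(0)$.*

Our lower bounds do not use the constraints $x_a^k\le M^k$, and our constructions satisfy them. The theorem therefore holds for the integer versions of all three models.

The lower bounds rest on the observation that the heavily used arcs nearly form a forest. On most of these arcs a path can merge with other traffic or branch toward its destination, but it cannot do both.

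### 5.1 Heavy Arcs

Put $C=2c_0/c_p$. A *route* is a shipment together with a simple path from its origin to its destination. A *partial routing* gives the routes nonnegative masses, totaling at most one for each shipment. We write $\bar x_a$ for the mass passing through $a$. A *load* for the partial routing is a vector $x\ge\bar x$ with $\sum_ax_a\le CN\Lambda$.

A *marking* gives each arc one of the labels $\mathsf L,\mathsf U,\mathsf D,\mathsf X$ (light, up, down, exceptional), with at most $n^{1-\epsilon/2}$ arcs not labeled $\mathsf L$. We call those arcs *heavy*. A heavy arc is *forward-forced* if no other arc with its label leaves its tail. It is *backward-forced* if no other arc with its label enters its head. Light arcs are never forced.

The labels along a path form a word, and a *run* is a maximal block of equal labels. For a fixed $\eta>0$, a path is *tame* if it has at most $C\Lambda$ arcs and its number of runs plus its number of $\mathsf X$-arcs is at most $\sqrt\eta\,\Lambda$. Subpaths of tame paths are tame.

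A word is determined by the ends and labels of its runs, so tame paths have at most $n^{O(\sqrt\eta\log(1/\eta))}$ words. We take $\eta$ so small that this number is at most $n^{\epsilon/2}$ and $5C\sqrt\eta\le\epsilon$.

Given the first node and the word of a path, there is one choice at a forward-forced step and there are at most $d$ at any other. Hence:

**(T)** At most $n^{\epsilon/2}d^J$ tame paths start at a given node and have at most $J$ arcs that are not forward-forced. The same bound holds for paths that end at a given node and arcs that are not backward-forced.

**Lemma 8** *W.h.p., the following holds for every marking. For all but $\epsilon N$ shipments, every tame path from the origin to the destination has at least $(1-2\epsilon)\Lambda$ arcs that are not forward-forced, and at least $(1-2\epsilon)\Lambda$ arcs that are not backward-forced.*

**Proof:** Fix $G$ and a marking. By (T), at most $2n^{2-\epsilon}$ pairs $(s,t)$ violate the condition. The expected number of shipments on these pairs is at most $2Nn^{-\epsilon}$, so the number exceeds $\epsilon N$ with probability at most $2^{-\epsilon N}$. There are at most $(3dn+1)^{n^{1-\epsilon/2}}=2^{o(n)}$ markings, and $N\ge n$. ■

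**Lemma 9** *W.h.p., for every partial routing and every load $x$ for it, some marking has the following properties.*

1. *Every $\mathsf L$-arc has $x_a\le qn^{2\epsilon}$.*
2. *Every $\mathsf U$-arc is forward-forced, and every $\mathsf D$-arc is backward-forced.*
3. *The number of runs plus the number of $\mathsf X$-arcs, summed over the routes with their masses, is at most $5C\eta N\Lambda$.*

**Proof:** Consider the thresholds $\theta=2^jqn^\epsilon$ for integers $0\le j\le\epsilon\log_2n$, and let $H_\theta=\{a:x_a>\theta\}$. Since $\sum_\theta\theta|H_\theta|\le2\sum_ax_a$, some threshold satisfies $\theta|H_\theta|\le2CN/\epsilon$. Let $H=H_\theta$ be the set of heavy arcs, and label the other arcs $\mathsf L$. Property 1 holds, and $|H|\le(2C/\epsilon)n^{1-\epsilon}$.

By (P3), every $H'\subseteq H$ touches at least $|H'|/(1+\eta)$ nodes. By Hall's theorem, each heavy arc can distribute $1/(1+\eta)$ units between its ends so that no node receives more than one unit. This is a fractional matching of arcs to nodes. By the integrality of the bipartite matching polytope, some matching covers arcs of total load at least $\sum_{a\in H}x_a/(1+\eta)$.

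Label a matched arc $\mathsf U$ if it is matched to its tail, and $\mathsf D$ otherwise. Label the unmatched heavy arcs $\mathsf X$; their total load is at most $C\eta N\Lambda$. Each node is matched at most once. This gives property 2, and it also shows that a $\mathsf D$-arc is never immediately followed by a $\mathsf U$-arc.

Call a maximal heavy subpath of a route a *stretch*. Between its $\mathsf X$-arcs, a stretch consists of $\mathsf U$-arcs followed by $\mathsf D$-arcs. A route with $i$ stretches and $j$ arcs labeled $\mathsf X$ thus has at most $1+3i+3j$ runs.

Each stretch either starts its route or follows one of at most $d|H|$ light arcs. So the stretches have total mass at most $N+d|H|\theta=o(N\Lambda)$. The sum in property 3 is at most $4C\eta N\Lambda+o(N\Lambda)$. ■

**Proposition 10** *W.h.p., the following holds for every partial routing and every load $x$ for it. Give arc $a$ the price $\pi_a=\kappa(\log_n(x_a/q)+3\epsilon)$, with $\pi_a=c_0$ if $x_a=0$. Then, except for routes of total mass at most $3\epsilon N$, every route has price at least*

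$$\big(\min\{F(0),F(1)\}-O(\epsilon)\big)\Lambda.$$

**Proof:** Use the marking of Lemma 9. A route with more than $C\Lambda$ arcs has price above $c_0\Lambda=F(0)\Lambda$, so consider the remaining routes. Discard those that are not tame, which have mass at most $\epsilon N$ by property 3. Discard also the routes of the shipments excluded by Lemma 8.

Suppose that a surviving route has $\lambda\Lambda$ light arcs. Each has price $c_0$ by property 1. By Lemma 8 and property 2, the route has at least $(1-\lambda-3\epsilon)\Lambda$ arcs labeled $\mathsf U$, and at least that number labeled $\mathsf D$.

We next show that the $j$-th $\mathsf U$-arc of a route rarely has load above $qn^{4\epsilon}d^j$. Fix an arc $a$ and an index $j$. If $a$ is the $j$-th $\mathsf U$-arc of a tame route, consider the part of its stretch that ends with $a$. This subpath has at most $j+\epsilon\Lambda/2$ arcs that are not backward-forced. By (T), there are at most $n^\epsilon d^j$ possibilities for it.

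The route either originates at the first node of this subpath or enters that node on a light arc. Each possibility thus accounts for mass at most $q+dqn^{2\epsilon}\le2dqn^{2\epsilon}$. At most $CN\Lambda/(qn^{4\epsilon}d^j)$ arcs have load above $qn^{4\epsilon}d^j$. Multiplying these three bounds and summing over $j\le C\Lambda$, we find that tame routes for which some $j$-th $\mathsf U$-arc has load above $qn^{4\epsilon}d^j$ have mass $O(N\Lambda^2n^{-\epsilon})=o(N)$.

By the Chernoff bound, w.h.p. no node is the destination of more than $qn^{2\epsilon}$ shipments. The reversed argument therefore applies to the $j$-th $\mathsf D$-arc counted from the end of a route.

Discard both exceptional sets. On each remaining route, the $j$-th $\mathsf U$-arc and the $j$-th last $\mathsf D$-arc have price at least $\kappa(j/\Lambda+7\epsilon)$. If $\lambda\ge1$, the light arcs alone give the result. Otherwise the price of the route, divided by $\Lambda$, is at least

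$$\lambda c_0+2I(1-\lambda)-O(\epsilon)\ \ge\ \lambda F(0)+(1-\lambda)F(1)-O(\epsilon),$$

because $I$ is concave and $I(0)=0$. ■

### 5.2 Proof of Theorem 7

**Part (a).** Proposition 2 gives the upper bound. Let $x_a$ be the total flow on arc $a$ in an optimal solution. That upper bound and the inequality $g(x)\ge\bar c(u)x$ imply $\sum_ax_a\le CN\Lambda$. Decompose the solution into routes and cycles. Then $x$ is a load for the routes, and (2) gives $Z^*\ge(1-o(1))\sum_a\pi_a\bar x_a$. Proposition 10 yields the lower bound.

**Part (b).** We need a solution of cost $(F(1)+O(\epsilon))N\Lambda$. Here $g(x)=x\bar c(x)\le c_0x$. For each $i\ge1$, (C2) also gives

$$g(x)\le(c_i+o(1))x+c_0qn^{\beta_i+\epsilon},\qquad0\le x\le N.\tag{7}$$

Fix a hub $z$. For $a=(v,w)$, put $r_a=\min\{\rho(w,z),\rho(z,v)\}$, and bound the cost on $a$ by the inequality whose rate is $\kappa(1-r_a-2\epsilon)$. By (P1), inequality (7) with index $i$ is used on $O(n^{1-\beta_i-2\epsilon})$ arcs. The constant terms therefore total $o(N)$.

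Send each shipment along a shortest path to $z$ and then along a shortest path to its destination, and erase cycles. No arc carries more than $N$ units. By (P2), all these shortest paths have length $O(\Lambda)$, and for all but $o(N)$ shipments both have length at most $\lceil(1+\epsilon)\Lambda\rceil$. At the rates just chosen, each such path costs at most

$$(1+o(1))\sum_{0\le j\le(1+\epsilon)\Lambda}\kappa(1-j/\Lambda-2\epsilon)=(I(1)+O(\epsilon))\Lambda.$$

Since $F(1)=2I(1)$, this proves (b).

**Part (c).** Take an optimal solution, its routes, and the marking of Lemma 9. Put $b'=bc_p/(2c_0)$, and call an arc *full* if $\bar x_a>b'$.

An arc that is not full satisfies $g(x_a)\ge c_0\bar x_a$. This is clear if $x_a\le b$, and otherwise $g(x_a)\ge c_pb/2=c_0b'$. Every arc satisfies $g(x_a)\ge c_p\bar x_a/2$. We charge the routes at these rates, so a route with more than $C\Lambda$ arcs pays at least $c_0\Lambda$.

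By (C2), $u>qn^{3\epsilon}$ for large $n$. Since $u=O(b')$, full arcs are heavy.

At each node that has a full outgoing $\mathsf D$-arc, keep one such arc and relabel its other outgoing $\mathsf D$-arcs as $\mathsf X$. To bound the mass affected, define the following quantities with the original labels:

- $S_v$ is the mass leaving $v$ on $\mathsf D$-arcs.
- $R_v$ is the mass on the unique $\mathsf D$-arc entering $v$, or zero if there is none.
- $W_v$ is the mass of the $\mathsf D$-runs that start at $v$.

Then $S_v\le R_v+W_v$ and $S_v\le du$, so $S_v^2\le R_v^2+2duW_v$. The sum of the $R_v^2$ equals the sum of $\bar x_a^2$ over all $\mathsf D$-arcs. Hence

$$\sum_v\Big(S_v^2-\sum_{\mathsf D\text{-arcs }a\text{ leaving }v}\bar x_a^2\Big)\le2du\sum_vW_v\le10\,du\,C\eta N\Lambda.$$

The term for $v$ is at least $2b'$ times the mass on the arcs relabeled at $v$. The relabeled arcs thus carry total mass $O(\eta)N\Lambda$, with a constant independent of $\eta$. Relabeling an arc adds at most two runs to a route. For small enough $\eta$, the routes with at most $C\Lambda$ arcs that are not tame in the new marking therefore have mass at most $\epsilon N$.

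In the new marking, every full arc is forward-forced or labeled $\mathsf X$. By Lemma 8, apart from a further mass $\epsilon N$, every tame route has at least $(1-3\epsilon)\Lambda$ arcs that are not full. Each of them is charged $c_0$, so $Z^*\ge(c_0-O(\epsilon))N\Lambda$. ■

### 5.3 The Integrality Ratio

**Corollary 11** *Assume (C1) and (C2).*

*(a) If $E_\gamma=c_0$, then $Z^*/Z^E\to1$ in probability. Otherwise, w.h.p. the ratio exceeds a constant greater than one. For the single O-D model, the condition $E_0=c_0$ means that*

$$2I(\beta_i)+(1-\beta_i)c_i\ge c_0,\qquad i=1,\dots,p.\tag{8}$$

*(b) If $u=N$ and $g(x)/x$ is nonincreasing, the limiting ratio is at most 2 for every $\gamma$. It can be arbitrarily close to 2 for the single O-D model with a concave two-segment cost.*

*(c) If $u=O(b)$, the limiting ratio can be arbitrarily large, even for the single O-D model with a concave two-segment cost.*

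**Proof:** Taking $h=\gamma$ shows that $E_\gamma\le c_0$. We also always have

$$E_\gamma<F(1).\tag{9}$$

For $\gamma>0$, take $h=1$. For $\gamma=0$, take the largest $\beta_i<1$, possibly $\beta_0$, for which $F(\beta_i)=F(1)-(1-\beta_i)c_i$. Part (a) now follows from Theorems 3 and 7(a).

For $h\ge\gamma$, we have $F(h)-I(\gamma)\ge I(h)+(1-h)\kappa(h)\ge I(1)=F(1)/2$. This gives the bound in (b). With $p=1$, $c_1=c_0/2$ and $\beta_1<1/3$, the single O-D ratio tends to $2/(1+3\beta_1)$.

For (c), take a concave function with one breakpoint $b=qn^{\beta_1}$ and with capacity a large constant multiple of $b$. The best rate $c_1=g(u)/u$ can be made arbitrarily small. The limiting ratio is at least $c_0/(2\beta_1c_0+(1-\beta_1)c_1)$, which is large when $\beta_1$ and $c_1$ are small. ■

## 6 The Single-Path Property

If every commodity follows one path in an optimal solution of the single O-D extended relaxation, then that relaxation is exact [10, Proposition 6]. So some commodity must split when (8) fails. In fact, almost all of them do, and over many paths.

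**Theorem 12** *Assume (C1) and (C2), let $m=1$, and suppose that (8) fails. For each small fixed $\epsilon>0$, w.h.p. the following holds for every path decomposition of every optimal solution of the extended relaxation: the routes of mass greater than $n^{-\epsilon}$ have total mass $O(\epsilon)N$. In particular, only $o(N)$ of the $N$ commodities follow a single path.*

**Proof:** The routes of mass greater than $n^{-\epsilon}$ form a partial routing. Let $\phi N$ be its mass and $\bar x$ its arc flows. Since $\hat g(x)\ge\bar c(u)\sum_kx^k$, Theorem 3 implies $\sum_a\bar x_a\le CN\Lambda$. Thus $\bar x$ is itself a load.

Start with the levels (3). Whenever commodity $k$ has one of these routes through $a$, replace $\ell_a^k$ by $\min\{\ell_a^k,\log_n(\bar x_a/q)\}$. At most $n^\epsilon\bar x_a$ commodities are affected on $a$. So at most $qn^{\beta_i-2\epsilon}$ additional commodities obtain a level below $\beta_i-3\epsilon$. By (4), Lemma 4 still applies.

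Bound the prices of the routes in the partial routing by Proposition 10, and those of all other routes by (5). We obtain

$$Z^E/(N\Lambda)\ge\phi\min\{F(0),F(1)\}+(1-\phi)E_0-O(\epsilon).$$

The left side tends to $E_0$. By (9) and the failure of (8), $\min\{F(0),F(1)\}>E_0$. Hence $\phi=O(\epsilon)$. ■

## 7 Geometric Interpretation

The following picture is informal. Along a path, plot the exponent $h$ for which the flow is priced as part of a volume $qn^h$.

In the single O-D relaxation, the plot is a trapezoid. During its first $h\Lambda$ steps, a commodity spreads over $n^h$ paths. It then travels for $(1-h)\Lambda$ steps on arcs that each carry about $n^{-h}$ of its supply, sharing them with about $qn^h$ equally diluted commodities. The envelope grants the rate $\kappa(h)$, although no arc carries enough flow to earn a discount. The commodity gathers again during its last $h\Lambda$ steps. The cost is $F(h)\Lambda$.

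An integer solution cannot make use of the flat top. The arcs that truly carry $qn^h$ units are few and nearly form a forest, so traveling on them at constant volume opens almost no new destinations. Proposition 10 shows that the solution does no better than a tent of height $h$, with the other $(1-h)\Lambda$ steps paid at the full rate. That cost, $2I(h)+(1-h)c_0$, is concave in $h$. Its minimum is at $h=0$, which is shortest-path routing, or at $h=1$, which is a single hub.

Table 1 evaluates the formulas for three uncapacitated concave functions with $c_0=1$ and one breakpoint.

| $c_1$ | $\beta_1$ | Basic and strong | Extended, $m=q$ | Extended, $m=1$ | Integer optimum |
|---|---|---|---|---|---|
| 0.50 | 0.5 | 0.50 | 0.75 | 1.00 | 1.00 (shortest paths) |
| 0.50 | 0.2 | 0.50 | 0.60 | 0.80 | 1.00 (shortest paths) |
| 0.25 | 0.2 | 0.25 | 0.40 | 0.60 | 0.80 (one hub) |

*Table 1: Limits of $Z/(N\Lambda)$ when $q=n$*

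The generator of [10] makes the breakpoints proportional to the total demand. In our setting that choice corresponds to $\beta_1=1$. The extended model is then asymptotically exact, while the basic and strong models retain a constant gap. This agrees qualitatively with the single O-D results reported there for zero initial fixed cost, although those networks are small and their arc costs differ.

## 8 Conclusions

We have evaluated the basic, strong and extended relaxations on random regular networks with identical arc costs satisfying (C1) and (C2). For these instances, to leading order:

- The basic and strong bounds depend only on the best available rate.
- The single O-D extended model is exact precisely when (8) holds. This always happens if $\beta_1\ge1/2$. For every $\beta_1<1/2$, a deep enough discount creates a gap.
- Whenever that model has a gap, almost every commodity splits in its optimal solutions.
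- With concave costs and no capacities, the extended model is within a factor of two of the optimum, even with one commodity per origin. With capacities, no constant bounds the ratio.

These results suggest that test sets should include breakpoints far below the total demand, since proportional breakpoints fall in the range where the extended model is asymptotically exact.

We have not determined the integer optimum in general when $F(1)<F(0)$ and neither part (b) nor part (c) of Theorem 7 applies. Rates of convergence, arc-dependent costs and positive initial fixed costs are also left open.
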